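\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\lrob}{\ell_{rob}}

\title{Strong Convexity in Optimal Transport Based Distributionally Robust
Optimization: A Proof by Two Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blanchet, Murthy and Zhang proved that the dual objective of an optimal
transport based distributionally robust problem with affine decision rules is
strongly convex, jointly in the decision and the multiplier, with modulus of
order $\sqrt{\delta}$ for small transport budgets $\delta$. We give a short,
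self-contained proof. Once a direction is split into a radial part and a part
that fixes the multiplier, the second derivative is a sum of two squares, and
each square controls one part. No matrix has to be inverted. The proof needs
only second moments and a weaker nondegeneracy condition, which is also
necessary, and it applies on a larger, convex region.
\end{abstract}

\noindent\emph{MSC subject classification:} Primary: 90C15; Secondary: 90C25,
90C47.

\section{Introduction.}

The subject of this paper is the distributionally robust optimization (DRO)
problem
\begin{equation}\label{dro}
\inf_{\beta\in B}\ \sup_{P:\,D_c(P_0,P)\le\delta}E_P[\ell(\beta^TX)],
\qquad c(x,x')=(x-x')^TA(x)(x-x').
\end{equation}
Here $\ell$ is a convex loss, $B\subseteq\R^d$ is a set of decisions, and $P_0$
is a baseline law for $X\in\R^d$. The matrices $A(x)$ are positive definite,
and $D_c(P_0,P)$ is the infimum of $E[c(X,X')]$ over couplings of $X\sim P_0$
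and $X'\sim P$.

Duality (see \cite{BM,GK}, and \cite{ZYG} for a short proof) turns \eqref{dro}
into the minimization of a convex function $f_\delta$ of
$\theta=(\beta,\lambda)$, where $\lambda$ is a rescaled multiplier for the
transport constraint. The main structural result of Blanchet, Murthy and Zhang
\cite[Theorem 4]{BMZ} states that, for small $\delta$,
\begin{equation}\label{goal}
\nabla^2f_\delta(\theta)\succeq\sqrt{\delta}\,\kappa_1\Id_{d+1}
\end{equation}
on a region containing the minimizers, with $\kappa_1>0$ independent of
$\delta$. The non-robust objective need not be strongly convex. This bound is
the source of the fast stochastic gradient rates obtained in \cite{BMZ}.

The only earlier proof of \eqref{goal} that we know is the original one. It
computes the Hessian of the integrand in block form and bounds it below, sample
by sample, through a Schur complement, the Sherman--Morrison formula and a long
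algebraic simplification \cite[Proposition 8]{BMZ}. The resulting quotient is
then estimated on the intersection of three events \cite[Section 5.3]{BMZ}.

Several of our ingredients are known. From \cite{BMZ} we take the scalar form of
the inner maximization, the scaling of $\lambda$, and the use of the mean value
theorem to bound the inner maximizer. The link between the inner maximization
and the Moreau envelope is developed in \cite[Section 3]{SADK}; see also
\cite[Theorem 1]{vZ} for the quadratic-over-linear term it produces when the
loss is convex. Our Lemma~\ref{lem} is the classical calculus of the Hopf--Lax
formula \cite[Section 3.3]{Evans}, and the Hessian of a quadratic-over-linear
function is a textbook example of a square \cite[Section 3.1.5]{BV}. All the
facts we need from these sources are proved below.

\textbf{The idea of the proof.} Apart from a linear term, the integrand of
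$f_\delta$ depends on $\theta$ only through the two scalars $\beta^TX$ and
$\beta^TA(X)^{-1}\beta/\lambda$. Both are homogeneous of degree one, and hence
linear along the ray through $\theta$. We therefore write a direction as
$h=r\theta+(w,0)$. The second derivative in direction $h$ is then a sum of two
squares (Proposition~\ref{prop}). One has expectation at least a constant times
$\sqrt\delta\|w\|^2$, so the curvature can be $o(\sqrt\delta)$ only in nearly
radial directions. In those directions the other square retains the curvature
of the non-robust objective along $\beta$, which is positive unless $\beta^TX=0$
almost surely. This observation replaces both the matrix computation and the
estimates on events.

\textbf{Organization of the paper.} Section~\ref{sec-results} contains the
assumptions and statements. The whole proof of \eqref{goal} is in
Sections~\ref{sec-squares} and~\ref{sec-main}. Appendix~\ref{app}, which that
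proof does not use, derives explicit constants from the same two squares.

\textbf{Notations.} Unless indicated otherwise, $E$ is expectation under
$X\sim P_0$, and relations between random variables hold almost surely. We write
$\|\cdot\|$ for the Euclidean norm, $\|Z\|_{L_2}=(E\|Z\|^2)^{1/2}$, $\Id_d$ for
the identity matrix and $\succeq$ for the positive semidefinite order. The
symbols $\nabla$ and $\nabla^2$ refer to the variable $\theta$. Throughout,
$\delta>0$.

\section{The dual objective and its convexity properties.}\label{sec-results}

\subsection{The dual objective.}

\begin{assumption}\label{A1}
The map $A$ takes values in the symmetric positive definite matrices and is
Borel measurable. There are constants $\rho_{\min},\rho_{\max}>0$ with
$\rho_{\min}\Id_d\preceq A(X)\preceq\rho_{\max}\Id_d$.
\end{assumption}

As in \cite{BMZ}, let $f_\delta(\theta):=E[\lrob(\theta;X)]$, where
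\begin{equation}\label{lrob}
\lrob(\theta;x):=\sup_{\gamma\in\R}\Big\{
\ell\big(\beta^Tx+\gamma\sqrt\delta\,\beta^TA(x)^{-1}\beta\big)
-\lambda\sqrt\delta\big(\gamma^2\beta^TA(x)^{-1}\beta-1\big)\Big\}.
\end{equation}
For lower semicontinuous $c$, the supremum in \eqref{dro} equals
$\inf_{\lambda\ge0}f_\delta(\beta,\lambda)$ \cite[Theorem 1]{BMZ}. This fact
motivates the definition, but our proofs use only \eqref{lrob}. The formula
makes sense for every $\beta\in\R^d$, so we take derivatives in $\R^{d+1}$
whether or not $B$ has interior points.

\subsection{Second derivatives and strong convexity.}

\begin{assumption}\label{A2}
The loss $\ell:\R\to\R$ is twice differentiable, with $0\le\ell''\le M$ for some
$M>0$. Moreover, $E\|X\|^2<\infty$, and $P_0(\ell'(\beta^TX)\ne0)>0$ for each
$\beta\in B$.
\end{assumption}

\begin{assumption}\label{A3}
The set $B$ is convex and compact, and $R_\beta:=\max_{\beta\in B}\|\beta\|>0$.
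\end{assumption}

Since $\ell'$ is Lipschitz, $E[\ell'(\beta^TX)^2]$ is continuous in $\beta$. We
may therefore fix constants with
$0<\underline L\le E[\ell'(\beta^TX)^2]\le\overline L<\infty$ on $B$. The
following constants and regions are those of \cite{BMZ}:
\begin{gather*}
K_1:=\frac12\sqrt{\frac{\underline L}{\rho_{\max}}},\qquad
K_2:=\frac{\sqrt\delta MR_\beta}{2\rho_{\min}}
      +\sqrt{\frac{\overline L}{\rho_{\min}}},\qquad
\delta_0:=\Big(\frac{2K_1\rho_{\min}}{MR_\beta}\Big)^2,\qquad
\kappa_0:=\frac{\underline L}{2\rho_{\max}},\\
\mathbb V:=\{(\beta,\lambda)\in B\times\R:
      K_1\|\beta\|\le\lambda\le K_2\|\beta\|\},\\
\mathbb W:=\{(\beta,\lambda)\in B\times\R:
      K_1\|\beta\|\le\lambda\le K_2R_\beta\}.
\end{gather*}
Of the four constants only $K_2$ depends on $\delta$, and we write $K$ for its
value at $\delta=\delta_0$. Theorem 4 of \cite{BMZ} is stated on $\mathbb V$,
while the projected gradient scheme of that paper runs on the convex set
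$\mathbb W\supseteq\mathbb V$.

We compute the Hessian on the open set
$\mathbb O:=\{(\beta,\lambda):\beta\ne0,\
2\rho_{\min}\lambda>\sqrt\delta M\|\beta\|^2\}$. For $\theta\in\mathbb O$,
define the random variables
\[
u:=\beta^TX,\qquad t:=\frac{\sqrt\delta\,\beta^TA(X)^{-1}\beta}{2\lambda}
\in(0,1/M).
\]
Let $s$ be the unique solution of $s=\ell'(u+ts)$ (see Lemma~\ref{lem}), and put
\begin{equation}\label{ya}
y:=u+ts,\qquad a:=\frac{\ell''(y)}{1-t\ell''(y)},\qquad
\Delta:=\frac{\sqrt\delta\,s}{2\lambda}A(X)^{-1}\beta.
\end{equation}
Thus $y=\beta^T(X+\Delta)$; the vector $\Delta$ is the adversary's displacement
of $X$. Finally, each $h=(v,\mu)\in\R^d\times\R$ can be written as
\begin{equation}\label{split}
h=r\theta+(w,0),\qquad\text{where } r:=\mu/\lambda,\quad w:=v-r\beta.
\end{equation}

\begin{proposition}\label{prop}
Under Assumptions \ref{A1} and \ref{A2}, $f_\delta$ is twice differentiable on
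$\mathbb O$, its Hessian is locally bounded there, and
\begin{equation}\label{squares}
h^T\nabla^2f_\delta(\theta)h
=E\Big[a\,\big(ry+w^T(X+2\Delta)\big)^2\Big]
+\frac{\sqrt\delta}{2\lambda}\,E\Big[s^2\,w^TA(X)^{-1}w\Big].
\end{equation}
\end{proposition}

Proposition~\ref{prop} is proved in Section~\ref{sec-squares}. Joint strong
convexity needs one more assumption.

\begin{assumption}\label{A4}
The loss is locally strongly convex, that is, $\ell''$ has a positive infimum on
each bounded interval. Moreover, $P_0(\beta^TX\ne0)>0$ for each $\beta\in B$.
\end{assumption}

\begin{theorem}\label{main}
Under Assumptions \ref{A1}--\ref{A4}, there are $\delta_1\in(0,\delta_0)$ and
$\kappa_1>0$ with the following property. For every $\delta<\delta_1$ and every
$\theta\in\mathbb W$, and so for every $\theta\in\mathbb V$, the function
$f_\delta$ is twice differentiable at $\theta$ and
\[
\nabla^2f_\delta(\theta)\succeq\sqrt\delta\,\kappa_1\Id_{d+1}.
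\]
\end{theorem}

Theorem~\ref{main} is proved in Section~\ref{sec-main}.

\subsubsection*{Comments on the assumptions.}
Assumptions 1--5 of \cite{BMZ} imply ours, so Theorem~\ref{main} contains
\cite[Theorem 4]{BMZ}. Indeed, lower semicontinuity of $c$ makes $A$ Borel, by
polarization. Where we require second moments, \cite{BMZ} requires fourth
moments. In place of $P_0(\beta^TX\ne0)>0$, it requires for each $\beta\in B$
positive constants $c_1,c_2,p$ with
\begin{equation}\label{old}
P_0\big(|\ell'(\beta^TX)|>c_1,\ |\beta^TX|>c_2\|\beta\|\big)\ge p.
\end{equation}
Both conditions force $0\notin B$. Remark~\ref{sharp} shows that ours is
necessary at every nonzero $\beta\in B$.

\subsection{Explicit constants.}

The statement of \cite[Theorem 4]{BMZ} asserts only that $\delta_1$ and
$\kappa_1$ exist, but its proof gives values, taking $c_1,c_2,p$ independent of
$\beta$. The identity \eqref{squares} gives values too, and these remain valid
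when $0\in B$.

\begin{theorem}\label{explicit}
Let Assumptions \ref{A1}--\ref{A3} hold, let $\ell$ be locally strongly convex,
and let $\sigma>0$ satisfy $\|\beta^TX\|_{L_2}\ge\sigma\|\beta\|$ for all
$\beta\in B$. Choose $R>0$ with
$\|X\mathbf 1_{\{\|X\|>R\}}\|_{L_2}\le\sigma/4$, and put $\nu:=\|X\|_{L_2}$ and
$m:=\inf\{\ell''(z):|z|\le2R_\beta R+|\ell'(0)|/M\}$. Then \eqref{goal} holds
for all $\delta<\delta_1$ and $\theta\in\mathbb V\setminus\{0\}$, where
\[
\delta_1:=\min\Big\{\frac{\delta_0}{4},\
\frac{\sigma^2K_1^2\rho_{\min}^2}{4\overline L}\Big\},\qquad
\frac1{\kappa_1}:=\frac{32(1+K)^2}{\sigma^2}
\Big(\frac{\sqrt{\delta_1}}{m}+\frac{9\nu^2KR_\beta}{\kappa_0}\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app}. Under Assumption~\ref{A4}, a suitable
$\sigma$ exists by compactness. If \eqref{old} holds uniformly, we may take
$\sigma^2=c_2^2p$, and we also have $c_1^2p\le\overline L$. Our $\delta_1$ is
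then at least the value
$\min\{\delta_0/4,\ c_1^2c_2^2p^2K_1^2\rho_{\min}^2/(64\overline L^2)\}$ found
in \cite[Section 5.3]{BMZ}.

\section{Proofs of main results.}

\subsection{The Hessian as a sum of two squares.}\label{sec-squares}

In the following lemma $u$ and $t$ are real variables, and $y$ and $a$ are given
by \eqref{ya}. We argue directly because $\ell''$ is not assumed continuous.

\begin{lemma}\label{lem}
Let $\ell$ be as in Assumption~\ref{A2}. For $u\in\R$ and $0<t<1/M$, the
supremum
\[
H(u,t):=\sup_{z\in\R}\{\ell(u+tz)-tz^2/2\}
\]
is attained at the unique solution $s=s(u,t)$ of $s=\ell'(u+ts)$, and
\begin{equation}\label{sbound}
|\ell'(u)|\le|s|\le\frac{|\ell'(u)|}{1-tM}.
\end{equation}
The functions $s$ and $H$ are differentiable, with $ds=a\,(du+s\,dt)$ and
$dH=s\,du+\tfrac12s^2\,dt$.
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{lem}}]
The maximand has first derivative $t(\ell'(u+tz)-z)$ and second derivative at
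most $-t(1-tM)<0$. This gives the first claim. By the mean value theorem,
$s=\ell'(u)+ts\,\ell''(\xi)$ for some $\xi$, and \eqref{sbound} follows.

Take a second point $(\tilde u,\tilde t)$, with corresponding values
$\tilde s,\tilde y$. Let $b\in[0,M]$ be the difference quotient of $\ell'$
between $y$ and $\tilde y$, with $b=\ell''(y)$ if they coincide. The equation
$\tilde s-s=b(\tilde y-y)$ rearranges to
\[
\tilde s-s=\frac{b}{1-\tilde tb}\big((\tilde u-u)+s(\tilde t-t)\big).
\]
As $(\tilde u,\tilde t)\to(u,t)$, this shows first that $\tilde s\to s$, hence
that $b\to\ell''(y)$, and hence that $ds=a(du+s\,dt)$. When we differentiate
$H=\ell(u+ts)-ts^2/2$, the terms in $ds$ cancel because $\ell'(y)=s$, and the
formula for $dH$ remains.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop}}]
The substitution $\gamma=z/(2\lambda)$ in \eqref{lrob} gives
$\lrob=\sqrt\delta\lambda+H(u,t)$. Since $u$ is linear in $\theta$,
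Lemma~\ref{lem} and the chain rule give
\begin{equation}\label{chain}
\begin{split}
\nabla\lrob&=(0,\sqrt\delta)+s\nabla u+\tfrac12s^2\nabla t,\\
\nabla^2\lrob&=a\,(\nabla u+s\nabla t)(\nabla u+s\nabla t)^T
+\tfrac12s^2\nabla^2t.
\end{split}
\end{equation}
On any closed ball in $\mathbb O$, the quantities $t$, $\nabla t$, $\nabla^2t$,
$(1-tM)^{-1}$ and $a$ are bounded by a nonrandom constant, while $u$, $\nabla u$
and, by \eqref{sbound}, $s$ are $O(1+\|X\|)$. So $\lrob$ and its first two
derivatives are $O(1+\|X\|^2)$ uniformly on the ball. By the mean value
inequality and dominated convergence, $f_\delta$ is twice differentiable, and
$\nabla^2f_\delta=E[\nabla^2\lrob]$ is locally bounded.

By \eqref{split},
$\theta+\tau h=\big((1+\tau r)\beta+\tau w,\ (1+\tau r)\lambda\big)$. Expanding
the numerator of $t$, we get for small $\tau$
\[
t(\theta+\tau h)=(1+\tau r)\,t(\theta)
+\tau\,\frac{\sqrt\delta\,w^TA(X)^{-1}\beta}{\lambda}
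+\frac{\tau^2}{1+\tau r}\,\frac{\sqrt\delta\,w^TA(X)^{-1}w}{2\lambda}.
\]
We also have $h^T\nabla u=ru+w^TX$. Therefore
\[
h^T(\nabla u+s\nabla t)=ry+w^T(X+2\Delta),\qquad
h^T(\nabla^2t)h=\frac{\sqrt\delta}{\lambda}\,w^TA(X)^{-1}w,
\]
and \eqref{squares} follows from \eqref{chain}.
\end{proof}

\subsection{Joint strong convexity.}\label{sec-main}

Let Assumptions \ref{A1}--\ref{A3} hold, and take $\delta<\delta_0$ and
$\theta\in\mathbb W$ with $\beta\ne0$. From $\lambda\ge K_1\|\beta\|$ we get
\[
tM\le\frac{\sqrt\delta M\|\beta\|^2}{2\rho_{\min}\lambda}
\le\sqrt{\delta/\delta_0}<1,
\]
so $\theta\in\mathbb O$. Write $Q:=h^T\nabla^2f_\delta(\theta)h$. Since
$E[s^2]\ge\underline L$ by \eqref{sbound}, and $a\ge\ell''(y)\ge0$, the two
terms of \eqref{squares} give
\begin{align}
Q&\ge\sqrt\delta\,\kappa_0\|w\|^2/\lambda,\label{Qw}\\
Q&\ge E\Big[\ell''(y)\big(ry+w^T(X+2\Delta)\big)^2\Big].\label{Qr}
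\end{align}
If $\delta\le\delta_0/4$, then $tM\le1/2$, and \eqref{sbound} also gives
\begin{equation}\label{small}
|s|\le2|\ell'(u)|,\qquad
\|\Delta\|\le\frac{\sqrt\delta\,|\ell'(u)|}{K_1\rho_{\min}}.
\end{equation}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
Since $0\notin B$, we have $\mathbb W\subset\mathbb O$ for $\delta<\delta_0$, so
the Hessian exists on $\mathbb W$. If the theorem fails, there are
$\delta_n\to0$, points $\theta_n$ in the corresponding sets $\mathbb W$, and
unit vectors $h_n$ such that $Q_n/\sqrt{\delta_n}\to0$. Pass to a subsequence
along which $h_n\to h$ and $\theta_n\to\theta=(\beta,\lambda)$. Then
$\beta\in B$ and $\lambda\ge K_1\|\beta\|>0$, so the numbers $r_n$ in
\eqref{split} converge to some $r$.

By \eqref{Qw}, $w_n\to0$. Thus $h=r\theta$, and $r\ne0$ because $\|h\|=1$. By
\eqref{small}, $\Delta_n\to0$ almost surely, and hence
\[
y_n\to\beta^TX,\qquad r_ny_n+w_n^T(X+2\Delta_n)\to r\beta^TX.
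\]
Fatou's lemma applied to \eqref{Qr} now yields
\[
0=\lim_nQ_n\ge r^2\,E\Big[(\beta^TX)^2\liminf_n\ell''(y_n)\Big].
\]
By Assumption~\ref{A4}, $\liminf_n\ell''(y_n)>0$ almost surely, and
$\beta^TX\ne0$ with positive probability. The right side is therefore positive,
a contradiction.
\end{proof}

\begin{remark}\label{sharp}
Under Assumptions \ref{A1}--\ref{A3}, fix a nonzero $\beta\in B$, take
$\theta=(\beta,K_1\|\beta\|)\in\mathbb V$, and let $\delta\to0$. By
\eqref{chain},
$\partial^2f_\delta/\partial\lambda^2=E[s^2t(1+at)]/\lambda^2=O(\sqrt\delta)$,
so the order in \eqref{goal} cannot be improved. If $\beta^TX=0$ almost surely,
then $|y|\le2t|\ell'(0)|$, and \eqref{squares} with $h=\theta$ gives
$Q=E[ay^2]=O(\delta)$. In that case \eqref{goal} fails for small $\delta$,
whatever the value of $\kappa_1>0$ (compare \cite[Remark 4]{BMZ}).
\end{remark}

\begin{remark}
Two companion results of \cite{BMZ} follow from the same formulas, under
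Assumptions \ref{A1}--\ref{A3} and for $\delta<\delta_0$ and $0\notin B$. First,
the Hessian is bounded on the compact set $\mathbb W\subset\mathbb O$, and
\eqref{Qw} with $r=0$ says that
$\partial^2f_\delta/\partial\beta^2\succeq\sqrt\delta\kappa_0\lambda^{-1}\Id_d$
there. This is \cite[Theorem 3]{BMZ}. Second, \eqref{chain} gives
\[
\frac{\partial f_\delta}{\partial\lambda}
=\sqrt\delta\Big(1-\frac{E[s^2\beta^TA(X)^{-1}\beta]}{4\lambda^2}\Big)
\quad\text{on }\mathbb O.
\]
For $\beta\in B$, \eqref{sbound} shows that the last fraction is at least
$(K_1\|\beta\|/\lambda)^2$, and that it is at most $1/4$ at
$\lambda=K_2\|\beta\|$. As $f_\delta(\beta,\cdot)$ is convex by \eqref{lrob},
its minimizers lie in $[K_1\|\beta\|,K_2\|\beta\|]$. This is the conclusion of
\cite[Proposition 1]{BMZ}.
\end{remark}

\section{Conclusions.}

The identity \eqref{squares} separates two sources of curvature in the dual
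objective. The transport cost supplies curvature of order $\sqrt\delta$ in every
direction except the one that scales $\beta$ and $\lambda$ together. The loss
has to supply curvature only in that direction. This is why no rank condition on
$E[XX^T]$ is needed. Our argument stays in the range where the inner
maximization is strongly concave, and we have not treated the separate local
result for non-compact $B$ in \cite[Theorem 5]{BMZ}.

\appendix
\section{Derivation of the explicit constants.}\label{app}

\begin{proof}[\textbf{Proof of Theorem \ref{explicit}}]
A nonzero point of $\mathbb V$ has $\beta\ne0$, so
\eqref{Qw}--\eqref{small} apply. By \eqref{small} and the choice of $\delta_1$,
we have $\|\Delta\|_{L_2}\le\sigma/2$. Since $\sigma\le\nu$, it follows that
$\|X+2\Delta\|_{L_2}\le2\nu$.

Let $G:=\{\|X\|\le R\}$. From
$y\mathbf 1_G=\beta^TX-\beta^TX\mathbf 1_{G^c}+\beta^T\Delta\mathbf 1_G$ we get
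\[
\|y\mathbf 1_G\|_{L_2}\ge(\sigma-\sigma/4-\sigma/2)\|\beta\|=\sigma\|\beta\|/4.
\]
Also $|y|\le|u|+|\ell'(u)|/M\le2|u|+|\ell'(0)|/M$, so $\ell''(y)\ge m$ on $G$.
Restricting \eqref{Qr} to $G$ and using the triangle inequality in $L_2$, we
obtain
\[
\sqrt{Q/m}\ \ge\ \sigma|r|\,\|\beta\|/4-2\nu\|w\|.
\]
On $\mathbb V$ we have $\|\theta\|\le(1+K)\|\beta\|$. Using $\sigma\le\nu$ once
more,
\[
\|h\|\le(1+K)|r|\,\|\beta\|+\|w\|
\le\frac{4(1+K)}{\sigma}\Big(\sqrt{Q/m}+3\nu\|w\|\Big).
\]
Finally, \eqref{Qw} gives $\|w\|^2\le KR_\beta Q/(\sqrt\delta\kappa_0)$.
Therefore
\[
\|h\|^2\le\frac{32(1+K)^2}{\sigma^2}
\Big(\frac{\sqrt\delta}{m}+\frac{9\nu^2KR_\beta}{\kappa_0}\Big)
\frac{Q}{\sqrt\delta}
\le\frac{Q}{\kappa_1\sqrt\delta}.\qedhere
\]
\end{proof}

\end{document}
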